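\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\alg}{\texttt{TreeFPRL}}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Instance-Optimal Dynamic Regret of Following the Regularized Leader: Optimism at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic regret of Online Convex Optimization (OCO) over compact sets when the learner receives untrusted predictions of the costs. Mhaisen and Iosifidis (2025) obtained $\Oh(\sqrt{(1+P_T)E_T})$ regret, where $E_T$ is the cumulative squared prediction error, provided that the comparators' path length $P_T$ is known in advance. We give an algorithm that is told only the decision set and whose regret is at most a universal constant times $\Gamma_T$, an integral over all scales of the cost of cutting the horizon into intervals where the comparators are nearly constant. In particular, the regret is $\Oh(\sum_I\sqrt{(1+P_I)E_I})$ for all comparators and all partitions into intervals $I$ simultaneously, with no logarithmic factor and no additive term. The quantity $\Gamma_T$ can be polynomially smaller than even this bound. We also prove a matching lower bound for every error sequence and every comparator sequence: a learner that knows the size of each error, and how far the comparators may oscillate on each interval, gains at most a constant factor.
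\end{abstract}

\section{Introduction}
We consider OCO \citep{zinkevich} with predictions. In each slot $t$, a learner receives a convex prediction $\tilde f_t(\cdot)$, picks $\vec x_t$ from a compact convex set $\X$, and is then charged according to a convex cost $f_t(\cdot)$. Against comparators $\vec u_1,\dots,\vec u_T\in\X$, its \emph{dynamic regret} is
\[
\Reg_T\doteq\sumT \big(f_t(\vec x_t)-f_t(\vec u_t)\big).
\]
Guarantees are usually stated through the \emph{path length} and the \emph{prediction error},
\[
P_T\doteq\sum_{t=1}^{T-1}\|\vec u_{t+1}-\vec u_t\|,\qquad
E_T\doteq\sumT\epsilon_t^2,\qquad \epsilon_t\doteq\|\vec g_t-\tilde{\vec g}_t\|,
\]
where $\vec g_t\in\partial f_t(\vec x_t)$, $\tilde{\vec g}_t\in\partial\tilde f_t(\vec x_t)$, and the norm is Euclidean. We write $P_I$ and $E_I$ for the same quantities within an interval of slots $I\subseteq[T]$, and set $E_0=0$.

\subsection{Background and Motivation}
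\citet{mi25} showed that Follow the Regularized Leader (FTRL) can track moving comparators once its history is pruned with vectors from the normal cone of $\X$. Their algorithm, \texttt{OptFPRL}, has regret $\Oh((1+P_T)\sqrt{E_T})$, which improves to $\Oh(\sqrt{(1+P_T)E_T})$ if $P_T$ is given as input. Both bounds vanish under perfect predictions.

These results leave three gaps. First, the better rate needs $P_T$. The meta-learners reviewed in Section~\ref{sec:related} remove this input from optimistic bounds, but they pay logarithmic factors or terms that persist when $E_T=0$. Second, the product $P_TE_T$ ignores \emph{when} things happen. Movement of the comparators while the predictions are exact should be free, yet it is multiplied by errors made at other times. Third, $P_T$ ignores the \emph{scale} of the movement. Rapid jitter around a slow trend has a long path, although following the trend alone loses little.

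Each gap invites a refined bound. We ask for the best one: \emph{given the errors $\epsilon_t$ and the oscillation of the comparators on every interval, what is the optimal regret, and can it be reached without knowing either?}

\subsection{Methodology and Contributions}
Suppose $\|\vec x\|\le R$ on $\X$. Throughout, a partition $\Pc$ is a partition of $[T]$ into intervals. Define the oscillation on an interval and the cost of a partition by
\[
\omega_{\vec u}(I)\doteq\max_{s,t\in I}\|\vec u_s-\vec u_t\|,\qquad W(\Pc)\doteq\sum_{I\in\Pc}\sqrt{E_I}.
\]
Our complexity measure integrates the cost of the cheapest partition at each resolution:
\begin{equation}\label{eq:gamma}
\Gamma_T\doteq\int_0^R S_T(\delta)\,d\delta,\qquad
S_T(\delta)\doteq\min\big\{W(\Pc):\ \omega_{\vec u}(I)\le\delta\ \ \forall I\in\Pc\big\}.
\end{equation}
The function $S_T$ is non-increasing and lies between $\sqrt{E_T}$ and $\sum_t\epsilon_t$.

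We show that $\Gamma_T$ answers the question up to universal constants. Our algorithm, \emph{Follow the Pruned Leaders on a Tree} (\alg), has regret $\Oh(\Gamma_T)$ without knowing the horizon, a Lipschitz constant, or anything about the comparators (Theorem~\ref{thm:main}). This yields the tuned rate of \texttt{OptFPRL} without tuning, its localization to every partition, and bounds in terms of $q$-variation (Theorem~\ref{thm:path}). Conversely, $\Omega(\Gamma_T)$ regret is unavoidable for every choice of errors and oscillations (Theorem~\ref{thm:lower}).

The method has three parts. We run FTRL learners on dyadic intervals of the \emph{error axis}, along which slot $t$ advances from $E_{t-1}$ to $E_t$, and merge them two at a time as \citet{reset} do on the time axis. We merge their \emph{value functions}, so that one convex problem determines all the learners' points and weights together with the predicted gradient. As a result, the size of the prediction never enters the regret. Finally, we follow \citet{mi25} in treating the constraint as a perfectly predicted cost. This lets the learners work in a ball larger than $\X$, where every comparator sequence is an average of piecewise constant sequences, one for each scale.

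\section{Related Work}\label{sec:related}
\textbf{Optimism and dynamic regret.}
\citet{jadbabaie} introduced optimistic dynamic regret bounds, with square-root dependence on a path length that can be observed online. \citet{scroccaro} pointed out that asking for a predicted gradient at the yet unknown action is circular. Function predictions, as used by \citet{mi25} and here, avoid this. For unobserved comparators, \citet{ader} obtained the minimax rate $\Oh(\sqrt{(1+P_T)T})$, and \citet{aggarwal} attains it without knowing the gradient scale, as part of a result on heavy-tailed noise. For smooth costs with gradient variation $V_T$, \citet{sword} obtained $\Oh(\sqrt{(1+P_T+V_T)(1+P_T)})$, and \citet{yuzhao} reduce gradient-variation guarantees to optimistic ones of this form. Such bounds are of order $1+P_T$ under perfect predictions. \citet{jacobsen} treat unbounded domains, at the price of logarithmic factors.

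\textbf{Local guarantees.}
\citet{cutkosky} and \citet{xie} bound the dynamic regret on each interval by its own path length and data-dependent quantities, again with logarithmic factors. Restarts triggered by the data appear in \citet{zlz}. The closest algorithm to ours is RESET \citep{reset}, which has regret $\Oh(\sum_{I\in\Pc}\sqrt{(1+P_I)|I|})$ for every partition. It assumes known bounds on the costs and does not adapt to gradients or predictions. We take from it the two-way mixing along a dyadic tree, and the insight that the mixing costs then add up geometrically. Our setting also requires handling predictions of arbitrary size and slots that jump across many levels of the tree.

\textbf{From piecewise constant to general comparators.}
\citet{luo} wrote comparators on the simplex as mixtures of interval comparators. \citet{wangA} and \citet{wangB} recently obtained reductions for general domains by passing to a larger ball, and the latter show that interval guarantees on $\X$ alone do not suffice. The idea of representing the comparator as the mean of a rarely switching sequence in a larger ball is taken from \citet{wangA}. Their representation is governed by $P_T$. Ours uses all scales, in the manner of chaining \citep{dudley} and of single-term multilevel estimators \citep{rhee}. Measures other than $P_T$ are studied by \citet{zcp}, who use wavelet coefficients, and by \citet{wangB}, who use higher-order differences. Both have logarithmic factors.

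\section{\alg}
\textbf{Cells.}
Let $\rho\doteq3R$, and let $\B$ be the closed ball of radius $\rho$ around the origin. A \emph{cell} is a real interval $J=[k2^j,(k+1)2^j)$ with $j\in\mathbb Z$ and integer \emph{index} $k\ge1$. Its length is $|J|=2^j$, and its two halves are cells with indices $2k$ and $2k+1$. Cells of index $1$ are \emph{roots}, and they partition $(0,\infty)$. A cell is \emph{active} at slot $t$ if
\[
E_{t-1}\in J\qquad\text{and}\qquad k\le t^4 .
\]
If $E_{t-1}=0$, no cell is active. Otherwise, the active cells form a chain of at most $1+4\log_2t$ cells that starts at a root, each being a half of the previous one. At a given slot, $J^-$ denotes the active half of an active cell $J$, and $J^-=\bot$ if there is none.

\textbf{Value functions.}
Each cell has a state $\vec\theta^J_t$ and a weight $\pi^J_t\in(0,1)$, equal to $\vec 0$ and $1/2$ when it first becomes active. Its parameters are $\sigma_J\doteq\sqrt{|J|}/\rho$ and $\eta_J\doteq1/(\rho\sqrt{|J|})$. Define the FTRL value and the soft minimum
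\[
\psi_J(\vec\theta)\doteq\min_{\vec w\in\B}\Big\{\dtp{\vec\theta}{\vec w}+\frac{\sigma_J}{2}\|\vec w\|^2\Big\},\qquad
M^J_t(a,b)\doteq-\frac1{\eta_J}\ln\big(\pi^J_te^{-\eta_Ja}+(1-\pi^J_t)e^{-\eta_Jb}\big).
\]
The function $\psi_J$ is concave. Its gradient is the projection of $-\vec\theta/\sigma_J$ onto $\B$, and is therefore $1/\sigma_J$-Lipschitz. Going up the active chain, set
\[
\Phi^\bot_t(\vec m)\doteq-\rho\|\vec m\|,\quad
\Psi^J_t(\vec m)\doteq\psi_J(\vec\theta^J_t+\vec m)-\psi_J(\vec\theta^J_t),\quad
\Phi^J_t(\vec m)\doteq M^J_t\big(\Psi^J_t(\vec m),\Phi^{J^-}_t(\vec m)\big).
\]
The bottom function is the value of a learner that trusts the prediction $\vec m$ completely. Let $\Phi_t$ be the function of the active root, or $\Phi^\bot_t$ if no cell is active. These functions are concave, and for them $\partial$ denotes the superdifferential.

\textbf{Action.}
The regularized history is $h_t(\vec x)\doteq\sup_{\vec m}\{\Phi_t(\vec m)-\dtp{\vec m}{\vec x}\}$, and the learner plays
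\begin{equation}\label{eq:update}
\vec x_t\in\argmin_{\vec x\in\X}\ h_t(\vec x)+\tilde f_t(\vec x).
\end{equation}
Let $\mathcal N_\X(\vec x)\doteq\{\vec n:\dtp{\vec n}{\vec y-\vec x}\le0\ \forall\vec y\in\X\}$ be the normal cone. By Lemma~\ref{lem:wellposed}, the optimality condition of \eqref{eq:update} supplies vectors
\begin{equation}\label{eq:cert}
\tilde{\vec g}_t\in\partial\tilde f_t(\vec x_t),\quad \vec n_t\in\mathcal N_\X(\vec x_t),\quad
\vec m_t\doteq\tilde{\vec g}_t+\vec n_t,\quad\text{such that}\quad \vec x_t\in\partial\Phi_t(\vec m_t).
\end{equation}
As in the analysis of \texttt{OptFPRL}, this is the subgradient $\tilde{\vec g}_t$ that defines $\epsilon_t$. It equals $\nabla\tilde f_t(\vec x_t)$ for differentiable predictions.

We then decompose the action along the chain. Start from $\vec z^J_t\doteq\vec x_t$ at the root and, going down, define $\vec w^J_t$, $\mu^J_t$ and $\vec z^{J^-}_t$ by
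\begin{equation}\label{eq:split}
\vec w^J_t\doteq\nabla\Psi^J_t(\vec m_t),\qquad
\mu^J_t\doteq\pi^J_te^{-\eta_J(\Psi^J_t(\vec m_t)-\Phi^J_t(\vec m_t))},\qquad
\vec z^J_t=\mu^J_t\vec w^J_t+(1-\mu^J_t)\vec z^{J^-}_t.
\end{equation}

\textbf{State update.}
Once $\vec g_t$ is known, let $\vec\xi_t\doteq\vec g_t-\tilde{\vec g}_t$. The pruned gradient is $\vec p_t\doteq\vec g_t+\vec n_t=\vec m_t+\vec\xi_t$. For each active $J$, put $\vec\xi^J_t\doteq\vec\xi_t$ if $E_t\in J$, and $\vec\xi^J_t\doteq\vec0$ otherwise. Then set
\begin{equation}\label{eq:state}
\begin{aligned}
a^J_t&\doteq\Psi^J_t(\vec m_t)+\dtp{\vec w^J_t}{\vec\xi^J_t},&\qquad
b^J_t&\doteq\Phi^{J^-}_t(\vec m_t)+\dtp{\vec z^{J^-}_t}{\vec\xi^J_t},\\
\vec\theta^J_{t+1}&\doteq\vec\theta^J_t+\vec m_t+\vec\xi^J_t,&
\pi^J_{t+1}&\doteq\pi^J_te^{-\eta_J(a^J_t-M^J_t(a^J_t,b^J_t))}.
\end{aligned}
\end{equation}
A cell with $E_t\notin J$ is never active again. Every other active cell adds $\vec p_t$ to its state and takes an exponential weights step between its own learner and the finer cells.

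\begin{algorithm}[t]
\caption{Follow the Pruned Leaders on a Tree (\alg)}\label{alg:main}
\textbf{Input}: Compact convex set $\X$ within the ball of radius $R$.\\
\textbf{Output}: $\vec x_1,\vec x_2,\dots$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Give each newly active cell the state $\vec 0$ and the weight $1/2$.
\STATE Receive $\tilde f_t(\cdot)$. Find $\vec x_t,\tilde{\vec g}_t,\vec n_t$ from \eqref{eq:update} and \eqref{eq:cert}.
\STATE Play $\vec x_t$, observe $\vec g_t\in\partial f_t(\vec x_t)$, and set $E_t=E_{t-1}+\|\vec g_t-\tilde{\vec g}_t\|^2$.
\STATE Update the active cells by \eqref{eq:split} and \eqref{eq:state}. Discard those not containing $E_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In dimension $d$, the algorithm stores $\Oh(d\log t)$ numbers and evaluates $\Phi_t$, with a supergradient, in $\Oh(d\log t)$ operations. It uses one subgradient of $f_t$ and solves one convex problem per slot. We assume that this problem is solved exactly. Unlike the step of \texttt{OptFPRL}, it need not reduce to a single projection when the predictions are linear.

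\subsection{Dynamic Regret of \alg}
All results use the following assumptions.

\medskip\noindent\textbf{Settings 1.}
The set $\X\subset\mathbb R^d$ is nonempty, compact and convex, and lies in the ball of radius $R>0$ around the origin. The functions $f_t,\tilde f_t:\mathbb R^d\to\mathbb R$ are convex and may be chosen adaptively.

\medskip
Convex Lipschitz functions on $\X$ extend to convex functions on $\mathbb R^d$, so this covers the setting of \citet{mi25}.

\subsubsection{The Multiscale Bound}
\begin{theorem}\label{thm:main}
Under Settings 1, for every $T$ and every $\vec u_1,\dots,\vec u_T\in\X$ simultaneously, Alg.~\ref{alg:main} guarantees
\[
\Reg_T\le540\,\Gamma_T .
\]
\end{theorem}
\noindent\textbf{Remarks.}
The bound is zero when $E_T=0$, and it has no explicit dependence on $d$, $T$, or the size of the gradients. Over a stretch of exact predictions, the partitions in \eqref{eq:gamma} can use singletons at no cost, so the amount of movement inside that stretch is irrelevant. We have not optimized the constant, which is much larger than those of \texttt{OptFPRL}.

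\subsubsection{Bounds with Unknown Path Length}
For $q\ge1$, the $q$-variation of the comparators on $I$ is
\[
P^{(q)}_I\doteq\max_{t_0<\dots<t_n\text{ in }I}\Big(\sum_{i=1}^n\|\vec u_{t_i}-\vec u_{t_{i-1}}\|^q\Big)^{1/q}\le P^{(1)}_I=P_I.
\]
\begin{theorem}\label{thm:path}
Under Settings 1, for every $T$, every comparator sequence, every partition $\Pc$ and every $q\in[1,2)$, Alg.~\ref{alg:main} guarantees
\begin{align}
\Reg_T&\le540\sum_{I\in\Pc}\big(R+2\sqrt{RP_I}\big)\sqrt{E_I},\label{eq:p1}\\
\Reg_T&\le540\sum_{I\in\Pc}\Big(R+\tfrac{2}{2-q}R^{1-q/2}\big(P^{(q)}_I\big)^{q/2}\Big)\sqrt{E_I},\label{eq:pq}\\
\Reg_T&\le540\sum_{I\in\Pc}\Big(R+P^{(2)}_I\big(1+\tfrac12\ln|I|\big)\Big)\sqrt{E_I}.\label{eq:p2}
\end{align}
\end{theorem}
\noindent\textbf{Remarks.}
With $\Pc=\{[T]\}$, \eqref{eq:p1} is $\Oh(\sqrt{(1+P_T)E_T})$. This is the rate of \citet[Thm.~3.2]{mi25}, now with $P_T$ neither known nor observed. For general $\Pc$, it replaces the length $|I|$ in the bound of RESET by the local error $E_I$. Appendix~\ref{app:compare} gives an example with $\Gamma_T\le5\sqrt T$ in which \eqref{eq:p1} is $\Omega(T^{3/4})$ for every partition.

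For differentiable costs, choosing $\tilde f_1=0$ and $\tilde f_t=f_{t-1}$ gives $E_T\le\|\vec g_1\|^2+V_T$, where $V_T\doteq\sum_{t=2}^T\max_{\vec x\in\X}\|\nabla f_t(\vec x)-\nabla f_{t-1}(\vec x)\|^2$. The resulting bound needs no smoothness and has no additive $P_T$. It does use the whole previous cost function, whereas \citet{sword} use only gradients.

\subsubsection{Optimality on Every Instance}
Write $\vec v\preceq\vec u$ if $\omega_{\vec v}(I)\le\omega_{\vec u}(I)$ for every interval $I\subseteq[T]$. The next theorem assumes $R\le\operatorname{diam}\X$. If $\X$ is not a single point, this can always be arranged by moving the origin into $\X$.

\begin{theorem}\label{thm:lower}
Let $\X$ be as in Settings 1, with $R\le\operatorname{diam}\X$. Fix any $T$, any $\epsilon_1,\dots,\epsilon_T\ge0$ and any $\vec u\in\X^T$, and define $\Gamma_T$ from them by \eqref{eq:gamma}. Consider any algorithm, possibly randomized and possibly depending on these data. There are linear costs with $\|\vec g_t\|=\epsilon_t$, and comparators $\vec v\in\X^T$ with $\vec v\preceq\vec u$, such that under the predictions $\tilde f_t=0$,
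\[
\mathbb E\sumT\big(f_t(\vec x_t)-f_t(\vec v_t)\big)\ge\frac{\Gamma_T}{50000}.
\]
\end{theorem}
\noindent\textbf{Remarks.}
Replacing $\vec u$ by any $\vec v\preceq\vec u$ cannot increase $\Gamma_T$. Hence the minimax regret with errors $(\epsilon_t)$ against the class $\{\vec v\preceq\vec u\}$ is $\Theta(\Gamma_T)$, and \alg{} attains it for all errors and all such classes at once.

In particular, suppose some algorithm has a regret bound $U(\epsilon_1,\dots,\epsilon_T,\vec u)$ that is monotone under $\preceq$. Then $\Gamma_T\le50000\,U$ everywhere. This applies to any non-decreasing function of the step lengths $\|\vec u_{t+1}-\vec u_t\|$, the local path lengths, the number of switches, and the $q$-variations. It does not apply to bounds that use other information, such as curvature, higher-order differences, or the realized gaps in the first inequality of \citet[Thm.~3.4]{mi25}.

\section{Tools for the Multiscale Regret Analysis}\label{sec:tools}
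By convexity, and since $\vec n_t\in\mathcal N_\X(\vec x_t)$ and $\vec u_t\in\X$,
\begin{equation}\label{eq:lin}
\Reg_T\le\sumT\dtp{\vec g_t}{\vec x_t-\vec u_t}\le\sumT\dtp{\vec p_t}{\vec x_t-\vec u_t}.
\end{equation}
The right side is affine in the comparators and remains meaningful when they leave $\X$. We first bound it for piecewise constant sequences in $\B$. This takes three lemmas, whose proofs are in Appendix~\ref{app:tools}.

\begin{lemma}[Well-posedness]\label{lem:wellposed}
Problem \eqref{eq:update} has a solution, and every solution admits vectors satisfying \eqref{eq:cert}. In \eqref{eq:split}, we have $\mu^J_t\in(0,1)$ and $\vec w^J_t,\vec z^J_t,\vec z^{J^-}_t\in\B$.
\end{lemma}

Fix $T$, and let $\Tc_J$ be the set of slots $t\le T$ at which $J$ is active. Since $E_t$ is non-decreasing, $\Tc_J$ is an interval, possibly empty. For $t\in\Tc_J$, the cell is charged
\[
c^J_t\doteq\Phi^J_t(\vec m_t)+\dtp{\vec z^J_t}{\vec\xi^J_t}.
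\]
The overheads in the next lemma do not depend on the size of $\vec m_t$. This is why neither the predictions nor the normal vectors need to be bounded.

\begin{lemma}[One cell]\label{lem:cell}
For every cell $J$ and every $\vec v\in\B$, with all sums over $t\in\Tc_J$,
\begin{align}
\sum c^J_t&\le\min\Big\{\sum a^J_t,\ \sum b^J_t\Big\}+1.2\rho\sqrt{|J|},\label{eq:mix}\\
\sum a^J_t&\le\sum\dtp{\vec m_t+\vec\xi^J_t}{\vec v}+\rho\sqrt{|J|}.\label{eq:base}
\end{align}
\end{lemma}

Given a partition $\Pc$, call $J$ \emph{split} if $\Tc_J$ meets at least two members of $\Pc$.

\begin{lemma}[Split cells]\label{lem:count}
For every partition, $\sum_{J\text{ split}}\sqrt{|J|}\le9.7\,W(\Pc)$.
\end{lemma}

These combine into the central estimate.

\begin{lemma}[Optimistic switching regret]\label{lem:switch}
If $\vec v_1,\dots,\vec v_T\in\B$ is constant on each member of $\Pc$, then
\[
\sumT\dtp{\vec p_t}{\vec x_t-\vec v_t}\le60\rho\,W(\Pc).
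\]
\end{lemma}
\begin{proof}
Define $D(J)\doteq\sum_{t\in\Tc_J}\big(c^J_t-\dtp{\vec m_t+\vec\xi^J_t}{\vec v_t}\big)$. Let $\mathcal J$ be the set of roots with $|J|\le E_T$. It includes every root containing one of $E_1,\dots,E_T$, and
\begin{equation}\label{eq:roots}
\sum_{J\in\mathcal J}\sqrt{|J|}\le(2+\sqrt2)\sqrt{E_T}.
\end{equation}

\emph{Step 1: reduction to the roots.} From $\vec x_t\in\partial\Phi_t(\vec m_t)$ and $\Phi_t(\vec0)=0$ we get $\dtp{\vec m_t}{\vec x_t}\le\Phi_t(\vec m_t)$. If the root $J$ is active at $t$, it follows that
\[
\dtp{\vec p_t}{\vec x_t-\vec v_t}\le c^J_t-\dtp{\vec m_t+\vec\xi^J_t}{\vec v_t}+\dtp{\vec\xi_t-\vec\xi^J_t}{\vec x_t-\vec v_t}.
\]
If no root is active, then $\Phi_t(\vec m_t)=-\rho\|\vec m_t\|\le\dtp{\vec m_t}{\vec v_t}$, so $\dtp{\vec p_t}{\vec x_t-\vec v_t}\le\dtp{\vec\xi_t}{\vec x_t-\vec v_t}$. In both cases, the last inner product vanishes unless $E_t$ lies in a root $\hat J$ that does not contain $E_{t-1}$. It is then at most $2\rho\epsilon_t\le2\rho(2|\hat J|)^{1/2}$. Each root is entered at most once, so \eqref{eq:roots} gives
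\begin{equation}\label{eq:step1}
\sumT\dtp{\vec p_t}{\vec x_t-\vec v_t}\le\sum_{J\in\mathcal J}D(J)+9.7\rho\sqrt{E_T}.
\end{equation}

\emph{Step 2: a recursion.} If $J$ is not split, then $\vec v_t$ is constant on $\Tc_J$, and Lemma~\ref{lem:cell} gives
\begin{equation}\label{eq:unsplit}
D(J)\le2.2\rho\sqrt{|J|}.
\end{equation}
Now let $J$ be any cell, with halves $J'$ and $J''$. The set $\Tc_J$ is the disjoint union of $\Tc_{J'}$, $\Tc_{J''}$, and the set $\Tc_J^\bot$ of its slots with $J^-=\bot$. For $t\in\Tc_{J'}\cup\Tc_{J''}$,
\[
b^J_t-\dtp{\vec m_t+\vec\xi^J_t}{\vec v_t}
=c^{J^-}_t-\dtp{\vec m_t+\vec\xi^{J^-}_t}{\vec v_t}+\dtp{\vec\xi^J_t-\vec\xi^{J^-}_t}{\vec z^{J^-}_t-\vec v_t}.
\]
The last term vanishes unless $E_{t-1}$ is in the left half of $J$ and $E_t$ is in the right half. This happens at most once, and the term is then at most $2\rho\sqrt{|J|}$. For $t\in\Tc^\bot_J$,
\[
b^J_t-\dtp{\vec m_t+\vec\xi^J_t}{\vec v_t}
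=-\rho\|\vec m_t\|-\dtp{\vec m_t}{\vec v_t}+\dtp{\vec\xi^J_t}{\vec z^\bot_t-\vec v_t}\le2\rho\|\vec\xi^J_t\|.
\]
With $\lambda_J\doteq\sum_{t\in\Tc^\bot_J}\|\vec\xi^J_t\|$, inequality \eqref{eq:mix} therefore yields
\begin{equation}\label{eq:rec}
D(J)\le D(J')+D(J'')+3.2\rho\sqrt{|J|}+2\rho\lambda_J.
\end{equation}

\emph{Step 3: the finest cells.} Let $t\in\Tc^\bot_J$. Then $t\ge2$, and the half of $J$ containing $E_{t-1}$ has index larger than $t^4$. Thus $t^4|J|/2\le E_{t-1}$, and $\|\vec\xi^J_t\|\le\sqrt{|J|}\le\sqrt{2E_T}/t^2$. Each slot belongs to at most one set $\Tc^\bot_J$, so
\begin{equation}\label{eq:finest}
\sum_J\lambda_J\le\sqrt{2E_T}\sum_{t\ge2}t^{-2}\le\sqrt{E_T}.
\end{equation}

\emph{Step 4: summation.} Put $\bar D(J)\doteq D(J)-2.2\rho\sqrt{|J|}$. By \eqref{eq:unsplit}, $\bar D(J)\le0$ if $J$ is not split. By \eqref{eq:rec} and $1+2.2\sqrt2\le4.12$,
\[
\bar D(J)\le\bar D(J')+\bar D(J'')+4.12\rho\sqrt{|J|}+2\rho\lambda_J.
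\]
Starting from each root, apply this inequality to every split cell encountered, and stop at cells that are not split. The process ends because only finitely many cells are active up to slot $T$. By \eqref{eq:roots}, \eqref{eq:finest} and Lemma~\ref{lem:count},
\[
\sum_{J\in\mathcal J}D(J)\le7.6\rho\sqrt{E_T}+2\rho\sqrt{E_T}+40\rho\,W(\Pc).
\]
Substitute into \eqref{eq:step1} and use $\sqrt{E_T}\le W(\Pc)$.
\end{proof}

\subsection{Regret Bound Derivation}
It remains to write an arbitrary comparator sequence as an average of sequences covered by Lemma~\ref{lem:switch}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta_k\doteq2^{-k}R$. Put $\Pc_0\doteq\{[T]\}$ and $\vec u^0_t\doteq\vec0$. For $k\ge1$, let $\Pc_k$ attain $S_T(\delta_k)$, and let $\vec u^k_t$ be the comparator at the first slot of the member of $\Pc_k$ containing $t$. For all $k\ge0$, we have $\|\vec u^k_t-\vec u_t\|\le\delta_k$ and $W(\Pc_k)\le S_T(\delta_k)$. For $k\ge1$, define $\vec v^k_t\doteq2^k(\vec u^k_t-\vec u^{k-1}_t)$. Then
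\[
\|\vec v^k_t\|\le2^k(\delta_k+\delta_{k-1})=\rho,\qquad \vec u_t=\sum_{k\ge1}2^{-k}\vec v^k_t.
\]
The sequence $\vec v^k$ is constant on the members of the common refinement of $\Pc_k$ and $\Pc_{k-1}$. Each such member has the same first slot as some member of $\Pc_k$ or $\Pc_{k-1}$ that contains it. This assignment is injective, so the refinement costs at most $W(\Pc_k)+W(\Pc_{k-1})$. Hence
\begin{align*}
\Reg_T&\stackrel{(a)}{\le}\sum_{k\ge1}2^{-k}\sumT\dtp{\vec p_t}{\vec x_t-\vec v^k_t}
\stackrel{(b)}{\le}60\rho\sum_{k\ge1}2^{-k}\big(S_T(\delta_k)+S_T(\delta_{k-1})\big)\\
&\le90\rho\sum_{k\ge0}2^{-k}S_T(\delta_k)
=540\sum_{k\ge0}(\delta_k-\delta_{k+1})S_T(\delta_k)\stackrel{(c)}{\le}540\,\Gamma_T,
\end{align*}
where $(a)$ uses \eqref{eq:lin} and $\sum_{k\ge1}2^{-k}=1$, $(b)$ is Lemma~\ref{lem:switch}, and $(c)$ holds because $S_T$ is non-increasing.
\end{proof}

\noindent\textbf{The other theorems.}
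Theorem~\ref{thm:path} follows by inserting greedy partitions into \eqref{eq:gamma}. For Theorem~\ref{thm:lower}, we use costs with random signs and build a comparator from bumps at all scales. The difficulty is that bumps of different scales could add up to more oscillation than $\vec u$ permits. We therefore place bumps only where the path of $\vec u$ is rough, and show that these places, together with the static term $R\sqrt{E_T}$, account for a constant fraction of $\Gamma_T$. Full proofs are in Appendix~\ref{app:thms}.

\section{Conclusion}
The integral $\Gamma_T$ determines, up to universal constants, the optimal dynamic regret as a function of the prediction errors and the comparators' oscillations. A single algorithm built from pruned FTRL learners attains it knowing only the decision set. The gap between our upper and lower constants is large. We also leave open whether the same guarantee is possible with one projection per slot under linear predictions.

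\appendix
\section{Missing Proofs for Section 4}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:wellposed}}
The update \eqref{eq:state} keeps the weights in $(0,1)$. Each $M^J_t$ is therefore smooth, concave and increasing in both arguments. It also satisfies $M^J_t(0,0)=0$ and $M^J_t(a+c,b+c)=M^J_t(a,b)+c$. The functions $\Psi^J_t$ and $\Phi^\bot_t$ are concave, $\rho$-Lipschitz, and zero at $\vec0$. By induction along the chain, so is every $\Phi^J_t$.

Since $M^J_t(a,b)\le b-\eta_J^{-1}\ln(1-\pi^J_t)$, there is a finite $C_t$ with $\Phi_t(\vec m)\le C_t-\rho\|\vec m\|$ for all $\vec m$. Hence the convex function $h_t$ satisfies $0\le h_t\le C_t$ on $\B$. It is thus continuous on the interior of $\B$, which contains $\X$, and \eqref{eq:update} has a solution.

By Lemma~\ref{lem:convex}(i), any solution has $\tilde{\vec g}_t\in\partial\tilde f_t(\vec x_t)$ and $\vec n_t\in\mathcal N_\X(\vec x_t)$ with $-\vec m_t\in\partial h_t(\vec x_t)$. As $h_t$ is the conjugate of $\vec m\mapsto-\Phi_t(-\vec m)$, Lemma~\ref{lem:convex}(ii) turns this into $\vec x_t\in\partial\Phi_t(\vec m_t)$.

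The partial derivatives of $M^J_t$ at $(\Psi^J_t(\vec m_t),\Phi^{J^-}_t(\vec m_t))$ are $\mu^J_t$ and $1-\mu^J_t$, and both are positive. The one-sided derivatives in any direction $\vec y$ therefore satisfy
\[
(\Phi^J_t)'(\vec m_t;\vec y)=\mu^J_t\dtp{\vec w^J_t}{\vec y}+(1-\mu^J_t)(\Phi^{J^-}_t)'(\vec m_t;\vec y).
\]
By \eqref{eq:split} and Lemma~\ref{lem:convex}(iii), $\vec z^J_t\in\partial\Phi^J_t(\vec m_t)$ implies $\vec z^{J^-}_t\in\partial\Phi^{J^-}_t(\vec m_t)$. The premise holds at the root, hence along the whole chain. All the vectors in \eqref{eq:split} are thus supergradients of $\rho$-Lipschitz functions, and lie in $\B$.\qed

\subsection{Proof of Lemma~\ref{lem:cell}}
We drop $J$ from $a,b,c,\mu,\vec w,\vec\theta,M,\psi,\eta,\sigma$. The intervals $[E_{t-1},E_t)$ with $\vec\xi^J_t\ne\vec0$ are disjoint subsets of $J$, so
\begin{equation}\label{eq:budget}
\sum_{t\in\Tc_J}\|\vec\xi^J_t\|^2\le|J|.
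\end{equation}
The definition of $\mu_t$ gives
\[
M_t(a_t,b_t)=\Phi^J_t(\vec m_t)-\frac1\eta\ln\Big(\mu_te^{-\eta\dtp{\vec w_t}{\vec\xi^J_t}}+(1-\mu_t)e^{-\eta\dtp{\vec z^{J^-}_t}{\vec\xi^J_t}}\Big).
\]
The two inner products are at most $\rho\|\vec\xi^J_t\|$ in absolute value. By \eqref{eq:split}, their mean under the weights $(\mu_t,1-\mu_t)$ is $\dtp{\vec z^J_t}{\vec\xi^J_t}$. Lemma~\ref{lem:hoeffding} then gives
\[
c_t\le M_t(a_t,b_t)+\tfrac12\eta\rho^2\|\vec\xi^J_t\|^2.
\]
Under the weight update in \eqref{eq:state}, the soft minima telescope:
\[
\sum M_t(a_t,b_t)=-\frac1\eta\ln\Big(\tfrac12e^{-\eta\sum a_t}+\tfrac12e^{-\eta\sum b_t}\Big)\le\min\Big\{\sum a_t,\sum b_t\Big\}+\frac{\ln2}\eta.
\]
By \eqref{eq:budget}, the total overhead is at most $(\ln2+\frac12)\rho\sqrt{|J|}$, which proves \eqref{eq:mix}.

Next, $\vec w_t=\nabla\psi(\vec\theta_t+\vec m_t)$ and $\nabla\psi$ is $1/\sigma$-Lipschitz, so
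\[
\psi(\vec\theta_{t+1})\ge\psi(\vec\theta_t+\vec m_t)+\dtp{\vec w_t}{\vec\xi^J_t}-\frac{\|\vec\xi^J_t\|^2}{2\sigma}
=\psi(\vec\theta_t)+a_t-\frac{\|\vec\xi^J_t\|^2}{2\sigma}.
\]
Sum over $\Tc_J$, and use $\psi(\vec0)=0$, \eqref{eq:budget} and the definition of $\psi$:
\[
\sum a_t\le\psi\Big(\sum(\vec m_t+\vec\xi^J_t)\Big)+\frac{|J|}{2\sigma}
\le\sum\dtp{\vec m_t+\vec\xi^J_t}{\vec v}+\frac{\sigma\rho^2}2+\frac{|J|}{2\sigma}.
\]
The last two terms add up to $\rho\sqrt{|J|}$, which proves \eqref{eq:base}.\qed

\subsection{Proof of Lemma~\ref{lem:count}}
Let $C$ consist of $0$ and the values $E_t$ at the last slots of the members of $\Pc$. These points cut $[0,E_T]$ into gaps of lengths $E_I$, $I\in\Pc$. If $J$ is split, then $t+1\in\Tc_J$ for the last slot $t$ of some member. Hence $E_t\in J$, and $J$ meets $C$.

Let $N_j$ be the number of split cells of length $2^j$, and suppose $N_j\ge1$. Indices are at least $1$, so $2^j\le E_T$. At most one of these cells is not contained in $[0,E_T]$. If there is one, replace it by $[0,2^j)$, which is not a cell. We obtain $N_j$ disjoint subintervals of $[0,E_T]$, each of length $2^j$ and each meeting $C$. All their points are within distance $2^j$ of $C$. Comparing lengths gives
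\[
N_j2^j\le\sum_{I\in\Pc}\min\{E_I,2^{j+1}\},
\]
which is also true when $N_j=0$. Consequently,
\[
\sum_{J\text{ split}}\sqrt{|J|}\le\sum_{I\in\Pc}\sum_{j\in\mathbb Z}\min\{E_I2^{-j/2},\,2\cdot2^{j/2}\}.
\]
The inner sum consists of two geometric series of ratio $2^{-1/2}$ whose terms are at most $\sqrt{2E_I}$. It is therefore at most $2(2+\sqrt2)\sqrt{2E_I}\le9.7\sqrt{E_I}$.\qed

\section{Missing Proofs for Section 3}\label{app:thms}

\subsection{Proof of Theorem~\ref{thm:path}}
Fix $\delta>0$. Cut each $I\in\Pc$, from left to right, into maximal intervals of oscillation at most $\delta$, and let $N_I(\delta)$ be their number. Each piece except the last contains a slot whose comparator is more than $\delta$ away from the first comparator of the next piece. These pairs of slots span non-overlapping time ranges, so $(N_I(\delta)-1)\delta^q\le(P^{(q)}_I)^q$ for every $q\ge1$. By Cauchy--Schwarz,
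\[
S_T(\delta)\le\sum_{I\in\Pc}\sqrt{N_I(\delta)E_I}\le\sum_{I\in\Pc}\Big(1+\big(P^{(q)}_I/\delta\big)^{q/2}\Big)\sqrt{E_I}.
\]
Integrating over $(0,R]$ and applying Theorem~\ref{thm:main} gives \eqref{eq:pq}. The case $q=1$ is \eqref{eq:p1}.

For \eqref{eq:p2}, write $Q=P^{(2)}_I$. We have $N_I(\delta)=1$ for $\delta\ge Q$, and $\sqrt{N_I(\delta)}\le1+\min\{\sqrt{|I|},Q/\delta\}$ otherwise. The claim follows from $\int_0^Q\min\{\sqrt{|I|},Q/\delta\}\,d\delta=Q(1+\frac12\ln|I|)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the standard random-sign adversary. Since $\operatorname{diam}\X\ge R$, the set $\X$ contains a segment $\{\vec o+y\vec e:|y|\le R/2\}$ with $\|\vec e\|=1$. Let $\zeta_t$ be independent uniform signs, and set $f_t(\vec x)=-\zeta_t\epsilon_t\dtp{\vec e}{\vec x-\vec o}$. Every learner has expected cost zero. Call $y\in[-R/2,R/2]^T$ \emph{admissible} if
\[
|y_s-y_t|\le\omega_{\vec u}([s,t])\qquad\text{for all }s<t.
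\]
For admissible $y$, the comparators $\vec v_t=\vec o+y_t\vec e$ lie in $\X$ and satisfy $\vec v\preceq\vec u$. It suffices to prove
\begin{equation}\label{eq:goal}
\mathbb E\max_{y\text{ admissible}}\sumT\zeta_t\epsilon_ty_t\ge\frac{\Gamma_T}{50000},
\end{equation}
since some realization of the signs, with its maximizing $y$, then has the required regret.

We may assume $E_T>0$. Let $\Delta\doteq\omega_{\vec u}([T])\le2R$. If $\Delta=0$, then $\Gamma_T=R\sqrt{E_T}$, and \eqref{eq:goal} follows from Lemma~\ref{lem:khintchine} with $y\equiv\pm R/2$. So let $\Delta>0$. In this proof, $\delta_k\doteq16^{-k}\Delta$. Choose $K\ge1$ so large that $\delta_K\sum_t\epsilon_t\le R\sqrt{E_T}$ and every nonzero step $\|\vec u_{t+1}-\vec u_t\|$ is at least $\delta_K/2$.

\medskip\noindent\emph{Step 1: nested arcs.}
Let $\gamma:[0,P_T]\to\mathbb R^d$ be the polygon through $\vec u_1,\dots,\vec u_T$, parametrized by length. Thus $\gamma(P_t)=\vec u_t$, where $P_t$ is the path length up to slot $t$. An \emph{arc} is a closed interval $A\subseteq[0,P_T]$, and $\omega(A)\doteq\operatorname{diam}\gamma(A)$. This quantity is monotone in $A$, continuous in the endpoints, subadditive over adjacent arcs, and at most the length of $A$. Also, $\omega([P_s,P_t])=\omega_{\vec u}([s,t])$, because the diameter of a polygon is attained at its vertices.

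Let $\mathcal A_0\doteq\{[0,P_T]\}$. For $k=1,\dots,K$, form $\mathcal A_k$ by dividing each $A\in\mathcal A_{k-1}$ into \emph{children}, as follows. Cut off arcs with $\omega=\delta_k/2$ from the left until the remainder has $\omega<\delta_k/2$, and merge the remainder into the last arc. At least one arc is cut off, since $\omega(A)\ge\delta_{k-1}/2$. Only finitely many are, since each has length at least $\delta_k/2$. Therefore
\begin{equation}\label{eq:arcs}
\delta_k/2\le\omega(B)\le\delta_k\qquad\text{for all }B\in\mathcal A_k,\ 0\le k\le K.
\end{equation}
At each level, assign slot $t$ to the arc containing $P_t$, choosing the right-hand arc if there are two. These assignments are nested across levels. Let $E_B$ be the sum of $\epsilon_t^2$ over the slots assigned to $B$, and let $W_k\doteq\sum_{B\in\mathcal A_k}\sqrt{E_B}$. By \eqref{eq:arcs}, $S_T(\delta_k)\le W_k$. Moreover, $S_T(\delta)=\sqrt{E_T}$ for $\delta\ge\Delta$, and $S_T(\delta)\le\sum_t\epsilon_t$ always. Splitting the integral \eqref{eq:gamma} at the points $\delta_k$ gives
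\begin{equation}\label{eq:Z}
\Gamma_T\le2R\sqrt{E_T}+15Z,\qquad Z\doteq\sum_{k=1}^K\delta_kW_k.
\end{equation}

\medskip\noindent\emph{Step 2: only rough arcs matter.}
Call $A\in\mathcal A_{k-1}$ \emph{rough} if its children $B$ satisfy $\sum_B\omega(B)\ge2\omega(A)$. Let $\mathcal G_k\subseteq\mathcal A_k$ consist of the children of rough arcs, except the first and last child of each.

By \eqref{eq:arcs}, an arc $A$ that is not rough has fewer than $64$ children, so they contribute at most $8\sqrt{E_A}$ to $W_k$ by Cauchy--Schwarz. The first and last children of a rough arc $A$ contribute at most $2\sqrt{E_A}$. Hence
\[
\delta_kW_k\le\tfrac12\delta_{k-1}W_{k-1}+\delta_k\sum_{B\in\mathcal G_k}\sqrt{E_B}.
\]
Let $Z^\circ\doteq\sum_{k=1}^K\delta_k\sum_{B\in\mathcal G_k}\sqrt{E_B}$. Summing over $k$ and using $\delta_0W_0\le2R\sqrt{E_T}$ gives $Z\le2R\sqrt{E_T}+2Z^\circ$. With \eqref{eq:Z},
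\begin{equation}\label{eq:Zo}
\Gamma_T\le32R\sqrt{E_T}+30Z^\circ.
\end{equation}

\medskip\noindent\emph{Step 3: bumps.}
We adapt the Faber--Schauder hat functions to these arcs. Define a probability measure $\nu$ on $[0,P_T]$ by sharing the mass of each arc among its children in proportion to $\omega$, and spreading it uniformly within each arc of level $K$. Put $\kappa(A)\doteq\nu(A)/\omega(A)$. For a child $B$ of $A$, we have $\kappa(B)=\nu(A)/\sum_{B'}\omega(B')$, where the sum is over the children of $A$. By subadditivity and the definition of roughness,
\begin{equation}\label{eq:kappa}
\kappa(B)\le\kappa(A),\qquad\text{and}\qquad\kappa(B)\le\kappa(A)/2\ \text{ if $A$ is rough.}
\end{equation}
Let $Q_k$ be the set of endpoints of arcs in $\mathcal G_k$. Each of them is interior to a rough arc of level $k-1$. For $\alpha\in Q_k$, let $\phi_{k,\alpha}$ equal $1$ at $\alpha$ and $0$ at all other endpoints of level-$k$ arcs, and let it be an affine function of $\nu([0,\cdot])$ on each level-$k$ arc. For arbitrary signs $\chi_{k,\alpha}$, define
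\[
F_k\doteq\sum_{\alpha\in Q_k}\chi_{k,\alpha}\phi_{k,\alpha},\qquad F\doteq\sum_{k=1}^K\delta_kF_k.
\]
Then $|F_k|\le1$ and $|F|\le\Delta/15$.

We claim that $F$ oscillates by at most $9\delta_n$ on each $A\in\mathcal A_n$. The levels $k>n$ contribute at most $2\delta_n/15$. For the others, let $A_0\supseteq\dots\supseteq A_n=A$ be the ancestors of $A$. For $1\le k\le n$, the function $F_k$ vanishes on $A_{k-1}$ unless that arc is rough. If it is rough, the oscillation of $\delta_kF_k$ on $A$ is at most
\[
2\delta_k\frac{\nu(A)}{\nu(A_k)}=\frac{2\delta_k\,\omega(A)}{\omega(A_k)}\cdot\frac{\kappa(A)}{\kappa(A_k)}\le4\delta_n\frac{\kappa(A)}{\kappa(A_k)}.
\]
List the levels $k\le n$ with $A_{k-1}$ rough as $k_1>k_2>\cdots$. By \eqref{eq:kappa}, $\kappa(A)/\kappa(A_{k_i})\le2^{-(i-1)}$. These levels thus contribute at most $8\delta_n$ in total, which proves the claim.

\medskip\noindent\emph{Step 4: admissibility.}
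Let $s<t$ and $w\doteq\omega_{\vec u}([s,t])$. We show that $|F(P_s)-F(P_t)|\le576w$. If $w=0$, then $P_s=P_t$. If $w\ge\Delta/2$, the bound follows from $|F|\le\Delta/15$. Otherwise, the choice of $K$ gives an $n\in\{0,\dots,K-1\}$ with $\delta_{n+1}/2\le w<\delta_n/2$. By \eqref{eq:arcs}, $[P_s,P_t]$ contains no arc of level $n$, so it is covered by at most two adjacent ones. Step 3 then gives $|F(P_s)-F(P_t)|\le18\delta_n\le576w$. Consequently,
\[
y_t\doteq\chi_0\frac R4+\frac{F(P_t)}{576}
\]
is admissible for every choice of the signs $\chi_0$ and $\chi_{k,\alpha}$.

\medskip\noindent\emph{Step 5: the gain.}
Write $\|\phi\|_\epsilon\doteq(\sum_t\epsilon_t^2\phi(P_t)^2)^{1/2}$. On an arc $B=[\alpha,\beta]\in\mathcal G_k$ we have $\phi_{k,\alpha}+\phi_{k,\beta}=1$, so $\sqrt{E_B}\le\|\phi_{k,\alpha}\|_\epsilon+\|\phi_{k,\beta}\|_\epsilon$. Each point is an endpoint of at most two arcs of a level, and therefore
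\[
\sum_{k=1}^K\delta_k\sum_{\alpha\in Q_k}\|\phi_{k,\alpha}\|_\epsilon\ge Z^\circ/2.
\]
Choose $\chi_0$ as the sign of $\sum_t\zeta_t\epsilon_t$, and $\chi_{k,\alpha}$ as the sign of $\sum_t\zeta_t\epsilon_t\phi_{k,\alpha}(P_t)$. By Lemma~\ref{lem:khintchine} and \eqref{eq:Zo},
\[
\mathbb E\sumT\zeta_t\epsilon_ty_t\ge\frac1{\sqrt2}\Big(\frac R4\sqrt{E_T}+\frac{Z^\circ}{1152}\Big)\ge\frac{\Gamma_T}{30\cdot1152\sqrt2}\ge\frac{\Gamma_T}{50000}.
\]
This proves \eqref{eq:goal}.\qed

\section{Auxiliary Lemmas}
We use the following published results.

\begin{lemma}[{\citealp[Thms.~23.8, 23.5, 23.2]{rock}}]\label{lem:convex}
(i) If the domains of finitely many proper convex functions have a common relative interior point, the subdifferential of their sum is the sum of their subdifferentials.
(ii) If $G$ is closed, proper and convex with conjugate $G^\star$, then $\vec y\in\partial G^\star(\vec x)$ if and only if $\vec x\in\partial G(\vec y)$.
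(iii) If $\Phi$ is finite and concave, then $\vec z\in\partial\Phi(\vec m)$ if and only if $\Phi'(\vec m;\vec y)\le\dtp{\vec z}{\vec y}$ for all $\vec y$.
\end{lemma}

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
If a random variable satisfies $|Y|\le c$, then $\ln\mathbb Ee^{-\eta Y}\le-\eta\,\mathbb EY+\eta^2c^2/2$ for all real $\eta$.
\end{lemma}

\begin{lemma}[Khintchine's inequality; \citealp{szarek}]\label{lem:khintchine}
For independent uniform signs $\zeta_t$ and real numbers $c_t$, we have $\mathbb E|\sum_t\zeta_tc_t|\ge(\frac12\sum_tc_t^2)^{1/2}$.
\end{lemma}

\section{Comparison with the Literature}\label{app:compare}
We compare guarantees as functions of the errors and the comparators. For nonlinear costs, the realized errors may differ between algorithms. Both examples below have $\X=[-1,1]$ and $R=1$, and are realized by linear costs.

\medskip\noindent\textbf{Global bounds.}
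\begin{itemize}
\item \citet{mi25} obtain $\Oh((1+P_T)\sqrt{E_T})$ without tuning and $\Oh(\sqrt{(1+P_T)E_T})$ with $P_T$ known. When $P_T$ is observed online, the second bound gains a correction term.
\item \citet{sword} obtain $\Oh(\sqrt{(1+P_T+V_T)(1+P_T)})$ for smooth costs with $P_T$ unknown.
\item \alg{} obtains $\Oh(\sqrt{(1+P_T)E_T})$ with $P_T$ unknown, and can do much better. Let $T$ be even. Take $\epsilon_t=0$ and $u_t=(-1)^t$ for $t\le T/2$, and $\epsilon_t=u_t=1$ afterwards. Then $\sqrt{P_TE_T}=\Theta(T)$, whereas $\Gamma_T=\sqrt{T/2}$.
\end{itemize}

\noindent\textbf{Bounds with local path lengths.}
\begin{itemize}
\item \citet{reset} obtain $\Oh(\sum_{I\in\Pc}\sqrt{(1+P_I)|I|})$.
\item Summing the gradient-variation interval bound of \citet{xie} gives, up to logarithmic factors, $\sum_{I\in\Pc}\sqrt{(V_I+P_I)(1+P_I)}$, where $V_I$ is the gradient variation on $I$. Their result also controls each interval separately, which we do not claim.
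\item \alg{} obtains $\Oh(\sum_{I\in\Pc}\sqrt{(1+P_I)E_I})$, and again can do better. Take $\epsilon_t=1$ and $u_t=\frac12(t/T+(-1)^tT^{-1/2})$. Every step has length at least $T^{-1/2}/2$, so $1+P_I\ge|I|T^{-1/2}/2$. For every partition,
\[
\sum_{I\in\Pc}\sqrt{(1+P_I)E_I}\ge T^{3/4}/\sqrt2.
\]
On the other hand, for $2T^{-1/2}\le\delta\le1$, intervals of $\lceil\delta T\rceil$ slots have oscillation at most $\delta$, and at most $2/\delta$ of them cover $[T]$. Thus $S_T(\delta)\le\sqrt{2T/\delta}$ in this range, while $S_T(\delta)\le T$ for smaller $\delta$. Integrating gives $\Gamma_T\le(2+2\sqrt2)\sqrt T\le5\sqrt T$.
\end{itemize}

\end{document}
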